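# STATIONARY POLICIES FOR MULTICHAIN MARKOV DECISION PROCESSES WITH A DISTRIBUTIONAL CONSTRAINT: A CONVERSE THEOREM

Claude

*Autonomous unpublished manuscript*

Ross and Varadarajan showed that a finite Markov decision process has $\epsilon$-optimal stationary policies under any feasible almost sure upper bound on the average cost. We determine all weakly closed constraints on the law of the average cost vector for which this remains true. The constraint must restrict only the support of the law, and the regions that it forbids must have convex components. If only the second condition fails, the theorem holds for almost every cost function but not for all. If the first fails, stationary policies can lose nearly the whole range of the reward on an open set of cost functions. For monotone constraints of the last kind, it is NP-hard to decide whether any feasible stationary policy earns a positive reward. With a scalar cost, this covers every nontrivial closed monotone constraint other than that of Ross and Varadarajan.

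## 1. Introduction.

Let $\{X_m\}$ and $\{A_m\}$ be the states and actions of a finite Markov decision process (MDP) with reward function $r$ and cost function $c$. A policy $\mathbf u$ earns

$$\phi(\mathbf u):=E_{\mathbf u}\Big[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m)\Big].\tag{1}$$

Write $\bar c_n:=n^{-1}\sum_{m\le n}c(X_m,A_m)$. Ross and Varadarajan [12], [13] studied the maximization of (1) under the sample path constraint

$$P_{\mathbf u}\big(\limsup_{n\to\infty}\bar c_n\le\alpha\big)=1.\tag{2}$$

They proved that, whatever the chain structure, randomized stationary policies come within $\epsilon$ of the optimum whenever (2) can be met. They also stressed that this is false for a bound on the expected cost. We ask how far (2) can be changed before their theorem breaks down.

We let $c$ take values in $\mathbb R^k$, and we allow as a constraint any weakly closed set $\mathcal K$ of laws for the long-run average cost. Expectation, percentile, variance, conditional value-at-risk (CVaR) and multiple sample path constraints are all of this form. Theorem 1 divides the constraints into three explicitly described types. For the first, stationary policies always suffice. For the second, they suffice for almost every cost function but not for all. For the third, they fail on an open set of cost functions. Two special cases are the following.

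* For a scalar cost, (2) is the *only* nontrivial closed monotone constraint for which the theorem of [13] holds. Here monotone means that lowering the cost never destroys feasibility.
* Suppose the average cost must lie almost surely in a closed set $K\subseteq\mathbb R^k$. Then the theorem holds *if and only if every connected component of $\mathbb R^k\setminus K$ is convex*. It therefore extends to many nonconvex sets. Among nontrivial convex sets it holds only for half-spaces, slabs and hyperplanes.

For every monotone constraint of the third type we also prove computational lower bounds (Theorem 3). Unless P = NP, the best reward of a feasible stationary policy cannot be approximated within any factor in polynomial time. Under the exponential time hypothesis, it cannot be approximated within an additive $\epsilon$ in time $N^{o(1/\epsilon)}$ on inputs of length $N$. Both bounds hold with rewards in $\{0,1\}$, and both apply to a single expectation constraint.

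The earlier results known to us treat particular constraints. Stationary policies fail under expectation constraints (Hordijk and Kallenberg [8]) and under value-at-risk and CVaR constraints (Křetínský and Meggendorfer [10]). Brázdil et al. [1] showed that multiple sample path constraints can require infinite memory, although stationary policies suffice if the bounds are slightly relaxed. Our counterexamples in §4.1 are modeled on the small examples in these papers. What we add is that one of the two patterns can be fitted to every constraint outside the first type, and that no further obstruction exists. For *pure* policies and a single pathwise objective, convexity-type sufficient conditions are due to Kopczyński [9] and Gimbert [7].

When all policies are allowed, a single expectation, percentile or CVaR constraint can be handled in polynomial time [1], [2], [8], [10]. NP-hardness is known for pure policies [4], and for stationary policies in a model that constrains subprocesses [6]. Theorem 3 concerns randomized stationary policies and one fixed constraint.

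The positive half of our classification uses the decomposition of [13]. The linear program attached there to each class is replaced by two geometric arguments, which move a frequency vector to one that a stationary policy can produce without violating the constraint.

Notation and known facts are collected in §2. The three types are defined in §3, and the classification is proved in §4. The computational lower bounds are in §5.

## 2. Preliminaries.

The state space and the action sets are finite, and the action sets may depend on the state. The law of motion is $p_{xax'}$ and the initial state is $\Delta$. Policies may be randomized and history dependent. They may also use auxiliary random variables, since conditioning on the history gives an ordinary policy with the same law.

A policy is *stationary* if its action probabilities depend only on the current state, and *pure* if it is also nonrandomized. It has *finite memory* if the state, the action and a finitely valued memory variable form a homogeneous Markov chain. It is *convergent* if $\bar c_n$ converges almost surely. Finite-memory policies, and in particular stationary ones, are convergent.

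Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R^k$. Convergence in $\mathcal P$ means weak convergence with all supports in a common compact set. A *constraint* is a set $\mathcal K\subseteq\mathcal P$ that is closed under this convergence. It is *trivial* if it is empty or equal to $\mathcal P$. It is *monotone* if, for bounded random vectors $W'\le W$ (coordinatewise), the law of $W'$ lies in $\mathcal K$ whenever the law of $W$ does.

A policy is *feasible* if the laws of $\bar c_n$ have a limit point in $\mathcal K$. We say that *stationary policies suffice* in an MDP if, for each feasible $\mathbf u$ and each $\epsilon>0$, some feasible stationary $\mathbf f$ has $\phi(\mathbf f)>\phi(\mathbf u)-\epsilon$.

This notion of feasibility is deliberately weak. Our positive results compete against all feasible policies, while the policies in our counterexamples are convergent. The results therefore hold for any stricter notion that agrees with ours on convergent policies. One such notion is (2), for the constraint

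$$\mathcal K_\alpha:=\{\mu:\mu((-\infty,\alpha])=1\}.$$

We use the following facts from [13, §3]. The *strongly communicating classes* $\mathcal C_1,\dots,\mathcal C_I$ are the maximal sets that form a recurrent class under some stationary policy. They are disjoint. An action at $x\in\mathcal C_i$ is called *internal* if it keeps the process in $\mathcal C_i$ with probability one. The class $\mathcal C_i$ with its internal actions is a communicating MDP, called MDP-$i$. Under any policy, almost surely, one of the events

$$E_i:=\{X_n\in\mathcal C_i\text{ for all large }n\}$$

occurs, and only internal actions are used from some time on.

Let $Y_i$ be the polytope of probability vectors $y$ on the state-action pairs of MDP-$i$ that satisfy

$$\sum_a y(x',a)=\sum_{x,a}y(x,a)p_{xax'},\qquad x'\in\mathcal C_i.$$

We extend $y$ by zero to the other pairs, and write $c\cdot y=\sum c(x,a)y(x,a)$ and similarly $r\cdot y$. Let $Z_n$ be the vector of state-action frequencies in the first $n$ steps, so that $\bar c_n=c\cdot Z_n$. By the strong law for martingale differences, the limit points of $Z_n$ almost surely satisfy the balance equations (see [13, Lemma 4]). Hence

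$$\operatorname{dist}(Z_n,Y_i)\to0\quad\text{almost surely on }E_i.\tag{3}$$

## 3. Classification of constraints.

DEFINITION 1. A constraint $\mathcal K$ is a *support constraint* if $\mu\in\mathcal K$ and $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ imply $\nu\in\mathcal K$. In that case a finite set is *admissible* if it is contained in the support of a member of $\mathcal K$. For a finite, possibly empty, set $F\subset\mathbb R^k$, the *forbidden region* is

$$O_F:=\{z:F\cup\{z\}\text{ is not admissible}\}.$$

The set $\{z_1,\dots,z_m\}$ is admissible exactly when $m^{-1}\sum_j\delta_{z_j}\in\mathcal K$. Admissibility is thus a closed condition on $(z_1,\dots,z_m)$, and every $O_F$ is open.

DEFINITION 2. A support constraint is of *type I* if all connected components of all its forbidden regions are convex, and of *type II* otherwise. A constraint that is not a support constraint is of *type III*.

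PROPOSITION 1. (i) *For $k=1$, every support constraint is of type I. The nontrivial monotone support constraints are exactly the $\mathcal K_\alpha$.*

(ii) *For closed $K\subseteq\mathbb R^k$, the constraint $\{\mu:\mu(K)=1\}$ is of type I if all components of $\mathbb R^k\setminus K$ are convex, and of type II otherwise.*

(iii) *If $K$ is also convex, nonempty and proper, this constraint is of type I exactly when $K$ is a half-space, a slab or a hyperplane.*

PROOF. (i) Connected subsets of the line are convex. A monotone support constraint contains $\mu$ if and only if it contains the point mass at $\max\operatorname{supp}\mu$. The set $\{z:\delta_z\in\mathcal K\}$ is closed and decreasing, so it is empty, all of $\mathbb R$, or some $(-\infty,\alpha]$. Conversely, each $\mathcal K_\alpha$ is a monotone support constraint.

(ii) Here $O_F=\mathbb R^k\setminus K$ if $F\subseteq K$, and $O_F=\mathbb R^k$ otherwise.

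(iii) By separation, a convex component of the complement lies in an open half-space that misses $K$, and so equals that half-space. Disjoint open half-spaces have opposite normals, so there are at most two of them. The converse is immediate. □

For example, the almost sure requirement $\|z\|\ge\alpha$ on the average cost $z$ is of type I. So is the requirement that the largest coordinate of $z$ be attained at least twice. The constraint $\operatorname{diam}\operatorname{supp}\mu\le1$ is of type I on the line and of type II in the plane. A bound on the mean or on the CVaR is of type III, and so is the constraint $\mu((-\infty,\alpha])\ge1-\delta$ for $0<\delta<1$.

The next two lemmas extract a simple configuration from each of the types III and II.

LEMMA 1. *If $\mathcal K$ is of type III, then for each $\eta\in(0,1)$ there are $\kappa,\nu\in\mathcal P$ with $\nu\notin\mathcal K$ and $\eta\kappa+(1-\eta)\nu\in\mathcal K$.*

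PROOF. Take $\mu\in\mathcal K$ and $\nu_0\notin\mathcal K$ with $\operatorname{supp}\nu_0\subseteq\operatorname{supp}\mu$. Approximate $\nu_0$ by a finitely supported law on $\operatorname{supp}\mu$, and replace each atom by $\mu$ conditioned on a small ball around it. Since $\mathcal K$ is closed, this produces $\nu_1\notin\mathcal K$ with $\nu_1\le M\mu$ for some finite $M$.

Put $\mu_t=(1-t)\mu+t\nu_1$, and let $s<1$ be the largest $t\in[0,1]$ with $\mu_t\in\mathcal K$. For $t>s$,

$$\mu_t\le\mu_s+(t-s)\nu_1\le\Big(1+\frac{(t-s)M}{1-s}\Big)\mu_s.$$

Thus $(1-\eta)\mu_t\le\mu_s$ for some $t>s$. Take $\nu=\mu_t$ and $\kappa=(\mu_s-(1-\eta)\nu)/\eta$. □

The following argument is the one behind Tietze's theorem on local convexity [14].

LEMMA 2. *Let $O\subseteq\mathbb R^k$ be open with a nonconvex component. Then there is a nondegenerate closed triangle $T$, with vertices $z_0,z_1,z_2$, such that the open side $(z_1,z_2)$ is not contained in $O$ but the rest of $T$ is.*

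PROOF. Take two points of the component whose segment leaves $O$, and join them in $O$ by a polygonal path with as few segments as possible. Its first three vertices $w_1,z_0,w_2$ satisfy $[w_1,z_0]\cup[z_0,w_2]\subset O$ and $[w_1,w_2]\not\subset O$. In particular they are not collinear.

Let $T_s$ be the triangle with vertices $z_0$ and $z_0+s(w_j-z_0)$, $j=1,2$. By compactness there is a least $s\in(0,1]$ with $T_s\not\subset O$. Take $T=T_s$. □

## 4. Optimization with a distributional constraint.

We first construct the counterexamples. For support constraints we then adjust the frequencies within each class, and finally combine the classes into one stationary policy.

### 4.1. *The counterexamples.*

PROPOSITION 2. *Let $\mathcal K$ be of type III and let $\eta\in(0,1)$. There are a law of motion, a reward function with values in $\{0,1\}$, and a nonempty open set of cost functions with the following property. For each of these cost functions, some convergent feasible policy earns $1-\eta$, and no feasible stationary policy earns more than $0$.*

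PROOF. Take $\kappa$ and $\nu$ from Lemma 1. Since $\mathcal K$ is closed, there is $d>0$ such that

$$W\sim\nu\ \text{ and }\ \|W'-W\|_\infty\le2d\quad\text{imply}\quad\operatorname{law}(W')\notin\mathcal K.\tag{4}$$

Partition $\mathbb R^k$ into half-open cubes of side $d$, and let $Q_1,\dots,Q_m$ be those of positive $\nu$-measure. Let $Q_0$ be a cube containing $\operatorname{supp}\kappa$. Denote the center and the side of $Q_j$ by $o_j$ and $d_j$.

The states are $0,1,\dots,m$, with $\Delta=0$. Every state has $2^k$ self-loop actions, indexed by $\sigma\in\{-1,1\}^k$. State $0$ has one more action, *go*, which leads to $j\ge1$ with probability $\nu(Q_j)$. The reward is $0$ in state $0$ and $1$ elsewhere. We allow any cost function with

$$\|c(j,\sigma)-o_j-d_j\sigma\|_\infty<d_j/2\quad\text{for all }j,\sigma.$$

Seen from any point of $Q_j$, the loop costs at $j$ lie one in each open orthant. Their convex hull therefore contains $Q_j$. For $j\ge1$, every point of this hull is within $2d$ of every point of $Q_j$.

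A stationary policy that gives *go* positive probability leaves state $0$ almost surely. Its average cost then has law $\sum_{j\ge1}\nu(Q_j)\delta_{z_j}$, with $z_j$ in the $j$th hull, and by (4) it is infeasible. Every other stationary policy earns $0$.

Now consider the following policy. With probability $\eta$ it stays at $0$ forever and draws $W$ from $\kappa$. Otherwise it plays *go* and, on arriving at $j$, draws $W$ from $\nu(\cdot\mid Q_j)$. In both cases it then plays independent loops with mean cost $W$, using, say, the mixing weights of least Euclidean norm. We get $\bar c_n\to W$ almost surely, and $W$ has law $\eta\kappa+(1-\eta)\nu\in\mathcal K$. The reward is $1-\eta$. □

To *attach* a finite set $F$ to an MDP, add for each $z\in F$ an absorbing state with cost $z$ and reward $0$. Add also a new initial state that leads with equal probabilities to these states and to the old initial state. Nothing is added when $F$ is empty.

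PROPOSITION 3. *If $\mathcal K$ is of type II, then some MDP has a convergent feasible policy but no feasible finite-memory policy.*

PROOF. Apply Lemma 2 to a region $O_F$ with a nonconvex component. Choose $t\in(0,1)$ such that $z=tz_1+(1-t)z_2\notin O_F$. Take two states, $1$ and $2$, and start at $1$. At state $j$ one may loop at cost $z_j$ or switch to the other state at cost $z_0$. Attach $F$.

Consider the policy whose $n$th round consists of $\lfloor tn\rfloor$ loops at $1$, a switch, $n-\lfloor tn\rfloor$ loops at $2$, and a switch. Its limiting law has support $F\cup\{z\}$, so it is feasible.

Under a finite-memory policy, take a reachable recurrent class that lies over the states $1,2$. In this class either switching has positive frequency or only one loop is used. Its average cost $z'$ therefore lies in $T\setminus(z_1,z_2)\subset O_F$. The support of the limiting law contains $F\cup\{z'\}$, so the policy is infeasible. □

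### 4.2. *The restricted MDPs.*

In this subsection $\mathcal K$ is a support constraint. Let $Y_i^+$ be the set of $y\in Y_i$ that are positive on all pairs of MDP-$i$. Playing the internal actions uniformly gives an irreducible chain, so $Y_i^+$ is nonempty. It is convex and dense in $Y_i$. Let $Y_i^*$ be the union of $Y_i^+$ and the extreme points of $Y_i$. The first lemma is standard.

LEMMA 3. *For each $y\in Y_i^*$ there is a stationary policy for MDP-$i$ under which $Z_n\to y$ almost surely from every state of $\mathcal C_i$.*

PROOF. Put $y(x)=\sum_ay(x,a)$ and $D=\{x:y(x)>0\}$. At $x\in D$, play $a$ with probability $y(x,a)/y(x)$. Elsewhere play the internal actions uniformly. Then $D$ is accessible from every state.

The distribution $y(\cdot)$ is invariant, so $D$ is a union of recurrent classes. The vector $y$ is a convex combination of their frequency vectors, which lie in $Y_i$. If $y$ is extreme, there is only one such class. If $y\in Y_i^+$, the chain is irreducible. In either case the ergodic theorem gives the result. □

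For a policy $\mathbf u$, put $q_i=P_{\mathbf u}(E_i)$ and $J=\{i:q_i>0\}$.

LEMMA 4. *If $\mathbf u$ is feasible, there are $y_i\in Y_i$, $i\in J$, such that $\{c\cdot y_i:i\in J\}$ is admissible and $\phi(\mathbf u)\le\sum_{i\in J}q_i\,r\cdot y_i$.*

PROOF. Take a subsequence along which the law of $\bar c_n$ tends to some $\mu\in\mathcal K$. Refine it so that, for each $i\in J$, the law of $Z_n$ given $E_i$ tends to some $\kappa_i$. By (3), $\kappa_i$ is carried by $Y_i$. The measure $\mu$ is the image of $\sum q_i\kappa_i$ under $y\mapsto c\cdot y$, and Fatou's lemma gives

$$\phi(\mathbf u)\le\sum_{i\in J}q_i\int r\cdot y\,d\kappa_i(y).$$

Let $y_i$ maximize $r\cdot y$ over $\operatorname{supp}\kappa_i$. Each $c\cdot y_i$ then lies in $\operatorname{supp}\mu$. □

The vectors of Lemma 4 need not lie in $Y_i^*$. The next two lemmas give two ways of moving them there.

LEMMA 5. *Let $O\subseteq\mathbb R^k$ be open with convex components. Suppose $y\in Y_i$ satisfies $c\cdot y\notin O$ and $r\cdot y>\rho$. Then some $y'\in Y_i^*$ satisfies $c\cdot y'\notin O$ and $r\cdot y'>\rho$.*

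PROOF. Let $R=\{y'\in Y_i:r\cdot y'>\rho\}$, and suppose that $c$ maps $R\cap Y_i^*$ into $O$. The set $R\cap Y_i^+$ is convex, so its image lies in one component $V$ of $O$. It is also dense in $R$, so $c$ maps $R$ into the closure $\overline V$.

Write $y$ as a convex combination of extreme points with positive weights. One of them, $e$, has $r\cdot e\ge r\cdot y$. Hence $e\in R\cap Y_i^*$, and $c\cdot e\in O\cap\overline V=V$.

Since $e$ has positive weight, the point $y''=y+s(y-e)$ lies in $R$ for small $s>0$. Now

$$c\cdot y=\frac{s}{1+s}\,c\cdot e+\frac1{1+s}\,c\cdot y''.$$

This is a proper convex combination of a point of the open convex set $V$ and a point of $\overline V$. It therefore lies in $V$, contradicting $c\cdot y\notin O$. □

For any nonempty $J\subseteq\{1,\dots,I\}$, put $Y_J=\prod_{i\in J}Y_i$ and $Y_J^+=\prod_{i\in J}Y_i^+$. Call $y\in Y_J$ *$c$-admissible* if $\{c\cdot y_i:i\in J\}$ is admissible. Call $c$ *regular* if, for every $J$, each $c$-admissible point is a limit of $c$-admissible points of $Y_J^+$. Regularity does not involve $r$ or $\Delta$.

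LEMMA 6. *For each law of motion, Lebesgue almost every cost function is regular.*

PROOF. Fix $J$. Let $B$ be the intersection of $Y_J$ with a closed ball of rational radius, whose center $y^0$ belongs to a fixed countable dense subset of $Y_J^+$. Let $\mathcal N_B$ be the set of $c$ for which $B$ contains a $c$-admissible point but $B\cap Y_J^+$ does not. Every irregular $c$ lies in one of these countably many sets, so it is enough to show that each is null.

The condition that $y$ be $c$-admissible is closed in $(c,y)$. Also $B$ is compact and $B\cap Y_J^+$ is $\sigma$-compact. Hence $\mathcal N_B$ is a closed set minus an $F_\sigma$ set, and is measurable.

For $s>0$ define a linear map $L_s$ on cost functions by

$$(L_sc)(x,a)=s\,c(x,a)+(1-s)\,c\cdot y_i^0,\qquad x\in\mathcal C_i,\ i\in J,$$

leaving the other costs unchanged. Then $L_sL_t=L_{st}$ and $L_1$ is the identity, so each $L_s$ is invertible. Moreover,

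$$(L_sc)\cdot y_i=c\cdot\big(sy_i+(1-s)y_i^0\big).$$

If $s<1$ and $y\in B$, then $sy+(1-s)y^0\in B\cap Y_J^+$. So for $s<1$, $L_sc\in\mathcal N_B$ implies $c\notin\mathcal N_B$.

It follows that the sets $L_s\mathcal N_B$, $0<s\le1$, are pairwise disjoint. If $\mathcal N_B$ had positive measure, so would each of these uncountably many sets. This is impossible for a $\sigma$-finite measure. □

### 4.3. *The intermediate MDP.*

The classes are combined by the penalty argument of [13, §4.2]. We prove the version that we need.

LEMMA 7. *Let $\mathbf u$ be a policy, with $q_i$ and $J$ as in Lemma 4, and let $y_i\in Y_i^*$ for $i\in J$. There is a stationary $\mathbf f$ under which $Z_n$ converges almost surely to one of the $y_i$, and for which $\phi(\mathbf f)\ge\sum_{i\in J}q_i\,r\cdot y_i$.*

PROOF. Put $t_i=r\cdot y_i$ for $i\in J$ and $t_i=-M$ otherwise. Consider the unconstrained MDP with reward $t_i$ on $\mathcal C_i$ and $0$ outside the classes. The average reward of any policy in it is $\sum_it_iP(E_i)$. Some pure policy is optimal from all initial states [11, Chapter 9]. As there are finitely many pure policies, one of them, $\mathbf g$, is optimal for arbitrarily large $M$. Its reward from $\Delta$ is at least $\sum_{i\in J}q_it_i$ for all these $M$. Hence $P_{\mathbf g}(E_i)=0$ for $i\notin J$.

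Fix one such $M$, and let $v$ be the value function. It is constant on each class, because any state of a class can be reached almost surely from any other. Let $H$ be the set of $i\in J$ for which $\mathcal C_i$ contains a recurrent class of $\mathbf g$. Then $v=t_i$ on $\mathcal C_i$ for $i\in H$.

Under $\mathbf g$, started at $\Delta$, the entrance time $\zeta$ into $\bigcup_{i\in H}\mathcal C_i$ is almost surely finite, and $v(X_n)$ is a bounded martingale. Let $\mathbf f$ follow the policy of Lemma 3 on each $\mathcal C_i$, $i\in H$, and follow $\mathbf g$ elsewhere. Then $Z_n$ converges as claimed, and

$$\phi(\mathbf f)=E_{\mathbf g}\,v(X_\zeta)=v(\Delta)\ge\sum_{i\in J}q_it_i.\qquad\square$$

### 4.4. *Existence and nonexistence results.*

THEOREM 1. *Let $\mathcal K\subseteq\mathcal P$ be closed.*

(i) *If $\mathcal K$ is of type I, stationary policies suffice in every finite MDP.*

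(ii) *If $\mathcal K$ is of type II, then for each law of motion there is a null set of cost functions outside which stationary policies suffice for all rewards and initial states. However, some finite MDP has a feasible policy and no feasible finite-memory policy.*

(iii) *If $\mathcal K$ is of type III, then for each $\eta>0$ there is a finite MDP with rewards in $\{0,1\}$ in which the optimal value is at least $1-\eta$ and no feasible stationary policy earns more than $0$. This persists under all small perturbations of the costs.*

PROOF. The negative statements are Propositions 2 and 3. For the positive ones, let $\mathbf u$ be feasible, let $\epsilon>0$, and take $(y_i)_{i\in J}$ from Lemma 4. We claim that there are $y_i'\in Y_i^*$ such that $r\cdot y_i'>r\cdot y_i-\epsilon$ and $\{c\cdot y_i':i\in J\}$ is admissible.

If $c$ is regular, the claim holds by definition. By Lemma 6 this covers case (ii).

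In case (i), replace the $y_i$ one at a time. At the turn of $i$, let $F$ be the set of current cost vectors of the other indices in $J$. Then $c\cdot y_i\notin O_F$, and Lemma 5 with $\rho=r\cdot y_i-\epsilon$ gives a replacement that preserves admissibility.

Now apply Lemma 7 to the $y_i'$. The limiting law of the cost under $\mathbf f$ is carried by an admissible set, so $\mathbf f$ is feasible. Also $\phi(\mathbf f)>\phi(\mathbf u)-\epsilon$. □

The two special cases stated in §1 follow from Theorem 1 and Proposition 1. We end this section by showing that neither the $\epsilon$ nor the randomization can be dispensed with.

THEOREM 2. *Let $\mathcal K$ be a nontrivial support constraint. For every $n\ge2$ there is an MDP with $n+O(1)$ states, and with positive optimal value, in which no stationary policy is optimal. In this MDP every feasible stationary policy with positive reward randomizes in $n$ states.*

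PROOF. Some finite set is inadmissible, for otherwise closedness would give $\mathcal K=\mathcal P$. Deleting a point from a minimal such set gives $F$ with $\emptyset\ne O_F\ne\mathbb R^k$. Choose $z_1\in O_F$ and $z\notin O_F$, and put $z_2=2z-z_1$. Let $t^*\in(0,1/2]$ be the least $t\ge0$ with $z_1+t(z_2-z_1)\notin O_F$.

Take states $1,\dots,n$ on a line, starting at $1$, with actions *left* and *right*. The actions *left* at $1$ and *right* at $n$ are loops. The loop at $1$ has reward $1$, and all other pairs have reward $0$. The loop at $n$ has cost $z_2$, and all other pairs have cost $z_1$. Attach $F$. By crossing the line ever more rarely, a convergent feasible policy earns $(1-t^*)/(|F|+1)$.

A stationary policy reaches exactly one recurrent class from state $1$. If the policy is feasible, the loop at $n$ has frequency at least $t^*$ in this class. If its reward is also positive, the class contains the loop at $1$ as well. Then all $2n$ pairs have positive frequency. So the policy randomizes at $1,\dots,n$, and it earns less than $(1-t^*)/(|F|+1)$. □

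## 5. Computational lower bounds.

Under a constraint of type III one may still ask for the best stationary policy. Let $\phi_s$ be the supremum of $\phi(\mathbf f)$ over feasible stationary $\mathbf f$.

Throughout this section, $\mathcal K$ is a fixed monotone constraint of type III. An *instance* is an MDP with rational data, at most two actions per state, rewards in $\{0,1\}$, and at least one feasible stationary policy. We first show that $\mathcal K$ acts as a threshold on some segment of laws.

LEMMA 8. *There are a finitely supported measure $\lambda$ of mass $1-h$ with rational atoms and weights, rational points $z^-\le z^+$, and a real $\tau\in(0,h)$ such that, for $0\le t\le h$,*

$$\lambda+t\delta_{z^+}+(h-t)\delta_{z^-}\in\mathcal K\iff t\le\tau.$$

PROOF. Lemma 1 gives $\mu\in\mathcal K$ and $\nu\notin\mathcal K$ with $\nu\le2\mu$. Round all points down to a fine rational grid. By monotonicity and closedness these three relations persist. We may thus assume that both laws are finitely supported on rational points.

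Choose a rational $z^-$ below all points of $\operatorname{supp}\mu$. Let $Q$ be the set of nonnegative vectors $w$ on $\operatorname{supp}\nu$, of total mass $|w|\le1$, for which

$$\sum_zw_z\delta_z+(1-|w|)\delta_{z^-}\in\mathcal K.$$

The set $Q$ is closed. By monotonicity it is decreasing and contains $\nu/2$. It does not contain $\nu$. Hence there are strictly positive rational vectors $w'\le w''\le\nu$ with $w'\in Q$ and $w''\notin Q$.

Raise the coordinates from $w'$ to $w''$ one at a time. Let $z^+$ index the coordinate at which we first leave $Q$, and let $\lambda$ consist of the other coordinates at that moment. The allowed values of $t$ form an interval $[0,\tau]$, where $0<w'_{z^+}\le\tau<w''_{z^+}\le h$. □

Although $\mathcal K$ is arbitrary, $\tau$ can be recovered from values of $\phi_s$. Call a state a *gate* if its two actions are *wait*, which is a loop, and *go*. For rational $t\in[0,h]$ form the following instance. The initial state leads to absorbing states of reward $0$ that realize $\lambda$, and with probability $h$ to a gate with cost $z^-$ and reward $0$. From the gate, *go* leads to two absorbing states of reward $1$, with costs $z^+$ and $z^-$ and probabilities $t/h$ and $1-t/h$. Then

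$$\phi_s=h\ \text{ if }t\le\tau,\qquad\phi_s=0\ \text{ if }t>\tau.\tag{5}$$

DEFINITION 3. A *network* is a finite acyclic graph with rational transition probabilities on its arcs. Its nodes are a source, some terminals and some gates. Each terminal and each gate is labeled *high* or *low*. Given a set $G$ of *open* gates, a random walk from the source stops at the first terminal or the first gate outside $G$. We write $\theta(G)$ for the probability that it stops at a high node, and we require $\theta(G)=0$ for some $G$.

Fix a rational $\beta$ with $0<\beta\le\min(\tau,h-\tau)$.

LEMMA 9. *Suppose we are given a network, rationals $0<\theta_1<\theta_2\le1$, and a rational $\hat\tau$ within $\beta(\theta_2-\theta_1)/4$ of $\tau$. One can construct in polynomial time an instance for which*

$$\phi_s=\beta\max\{\theta(G):\theta(G)\le\theta_0\},$$

*where $\theta_0$ is some number in $(\theta_1,\theta_2)$.*

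PROOF. Put $s=\hat\tau-\beta(\theta_1+\theta_2)/2$ and $\theta_0=(\tau-s)/\beta$. Then $\theta_1<\theta_0<\theta_2$, so $0<s<\tau$ and $s+\beta\le h$.

Make the terminals absorbing. Let *go*, and the single action at the source, follow the arcs. High nodes have cost $z^+$ and reward $1$. The other nodes have cost $z^-$ and reward $0$. A new initial state leads to the source with probability $\beta$. With the remaining probability it leads to absorbing states of reward $0$ that realize $\lambda+s\delta_{z^+}+(h-s-\beta)\delta_{z^-}$.

For a stationary policy, let $G$ be the set of gates at which *go* has positive probability. The policy earns $\beta\theta(G)$. By Lemma 8 it is feasible exactly when $s+\beta\theta(G)\le\tau$. Every set $G$ arises in this way. □

We use the following result of Chen et al. [3]. Under the exponential time hypothesis (ETH), no algorithm decides whether an $n$-vertex graph has a clique of size $\ell$ in time $g(\ell)n^{o(\ell)}$, for any computable $g$.

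THEOREM 3. *Fix a closed monotone constraint of type III, and let $N$ denote the length of an instance.*

(i) *Deciding whether $\phi_s>0$ is NP-hard under polynomial-time Turing reductions.*

(ii) *Unless P = NP, $\phi_s$ cannot be computed within an additive $\epsilon$ in time polynomial in $N$ and $1/\epsilon$. Under ETH, it cannot be so computed in time $g(1/\epsilon)N^{o(1/\epsilon)}$ for any computable $g$.*

PROOF. An algorithm for either task distinguishes the two cases of (5), using the fixed accuracy $h/3$ for the second task. Bisection then gives polynomially many bits of $\tau$ with polynomially many calls. So Lemma 9 is available in both reductions.

(i) The construction is in the spirit of the forbidden pairs reduction of [5]. Take a 3-CNF formula with $m$ clauses. Layer $j$ consists of three gates, one for each literal of clause $j$. There are arcs

* from the source to each gate of layer $1$, and from each gate of layer $m$ to a high terminal;
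* from a gate of layer $j$ to a gate of layer $j+1$ if their literals are not complementary;
* from a gate of layer $j$ to a gate of a layer $j'\ge j+2$ if their literals are complementary.

Each of these arcs has probability $\gamma=1/(3m)$. The remaining probability goes to a low terminal. All gates are low, so $\theta(\emptyset)=0$.

If the formula is satisfiable, open one true literal in each clause. There is then exactly one open path to the high terminal, and $\theta(G)=\gamma^{m+1}$.

Suppose instead that the formula is unsatisfiable and $\theta(G)>0$. An open path that meets every layer contains two complementary literals. They are not consecutive on the path, so the arc between them shortens it. Some open path to the high terminal therefore has at most $m$ arcs, and $\theta(G)\ge\gamma^m$.

Apply Lemma 9 with $\theta_1=\gamma^{m+1}$ and $\theta_2=\gamma^m$. Then $\phi_s>0$ exactly when the formula is satisfiable.

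(ii) Let $A$ be the adjacency matrix of a graph on $\{1,\dots,n\}$, and let $2\le\ell\le n$. For each $L\in\{1,\dots,\ell n\}$ we decide whether there is an $\ell$-clique whose vertices sum to $L$. For $v\in\{1,\dots,n\}^\ell$ put

$$\Phi(v)=\sum_{i<j}A(v_i,v_j)-\Big(\sum_iv_i-L\Big)^2.$$

This is an integer not exceeding $\binom\ell2$, with equality exactly when $v$ lists such a clique.

We first rewrite $\Phi$ with nonnegative coefficients. For $1\le a,b<n$ let

$$w_{ab}=2-A(a+1,b+1)+A(a+1,b)+A(a,b+1)-A(a,b)\ge0.$$

The mixed second differences of $A(a,b)-2ab$ are $-w_{ab}$. Hence $A(v_i,v_j)-2v_iv_j$ differs from $\sum_{a,b}w_{ab}1(v_i>a)1(v_j\le b)$ by integer functions of one variable. Up to a constant, any integer function of $v_i$ is a combination of the indicators $1(v_i>a)$ and $1(v_i\le a)$ with positive integer coefficients. So $\Phi$ differs by a known constant from

$$\Psi(v)=\sum_{i,a}\big[w'_{ia}1(v_i>a)+w''_{ia}1(v_i\le a)\big]+\sum_{i<j}\sum_{a,b}w_{ab}1(v_i>a)1(v_j\le b),\tag{6}$$

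where $w'_{ia}$ and $w''_{ia}$ are positive integers computable in polynomial time. Let $\Psi_0\ge1$ be the value of $\Psi$ that corresponds to $\Phi=\binom\ell2$. Let $W$ be the larger of $\Psi_0$ and the sum of the coefficients of all terms of (6). Put $\gamma=1/(8W^2)$.

The network has one terminal, which is low, and high gates $(i,a)$ for $i\le\ell$ and $a\le n$. Its *main arcs* form $\ell$ chains,

$$\text{source}\to(i,1)\to\cdots\to(i,n)\to\text{terminal}.$$

There is one *side arc* for each term of (6):

* from $(i,a)$ to the terminal, with probability $\gamma w'_{ia}$;
* from the source to $(i,a+1)$, with probability $\gamma w''_{ia}/\ell$;
* from $(i,a)$ to $(j,b+1)$ for $i<j$, with probability $\gamma w_{ab}$.

The main arcs carry the remaining probability, which is divided equally at the source. Let $\pi(G)=1-\theta(G)$ be the probability of reaching the terminal. It is increasing in $G$ and equals $1$ when all gates are open. If $G$ contains a whole chain, then

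$$\pi(G)\ge(1-\gamma W)/\ell\ge7/(8\ell).\tag{7}$$

Any other $G$ is contained in some $G_v$, the set of all gates except $(1,v_1),\dots,(\ell,v_\ell)$.

To estimate $\pi(G_v)$, note that an open path to the terminal must use a side arc. For a term of (6) with coefficient $w$, exactly one path uses its side arc and no other side arc. This path has probability between $(1-\gamma W)\gamma w/\ell$ and $\gamma w/\ell$. It is open exactly when the indicators in that term equal $1$. The paths with at least one side arc have total probability at most $\gamma W/\ell$, and those with at least two have at most $\gamma^2W^2/\ell$. Therefore

$$\big|\ell\pi(G_v)/\gamma-\Psi(v)\big|\le\gamma W^2=\tfrac18,\qquad\pi(G_v)\le\frac1{8\ell}.\tag{8}$$

Apply Lemma 9 with

$$\theta_1=1-\gamma(\Psi_0-\tfrac14)/\ell,\qquad\theta_2=1-\gamma(\Psi_0-\tfrac34)/\ell.$$

If the clique exists, some $v$ has $\Psi(v)=\Psi_0$. By (8), $\theta(G_v)\le\theta_1$ and $\phi_s\ge\beta(1-\frac1{8\ell})$.

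If it does not exist, then $\Psi\le\Psi_0-1$, and (8) gives $\theta(G_v)\ge\theta_2$ for every $v$. A feasible policy must then open a whole chain, and (7) gives $\phi_s\le\beta(1-\frac7{8\ell})$.

Accuracy $\epsilon=\beta/(4\ell)$ separates the two cases. We have used $\ell n$ instances, whose lengths are bounded by a fixed polynomial in $n$. The two claims now follow from the NP-hardness of the clique problem and from [3]. □

By Proposition 1(i), Theorem 3 applies to every nontrivial closed monotone constraint on a scalar cost except (2). For (2) with rational data, the stationary optimum equals the overall optimum, and the problem is solvable in polynomial time [2], [13]. Replacing the probability $1$ in (2) by any fixed number in $(0,1)$ thus destroys both the existence theorem and, unless P = NP, the tractability of the stationary problem. We do not know whether $\phi_s$ can be approximated in polynomial time for each fixed additive $\epsilon$.
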